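# Does Depth Need Netting? Baskets, Bids, and the Collateral Cost of Matching the LMSR with Binary Order Books

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-outcome LMSR with liquidity $L$, opened at uniform prices, needs collateral $L\log n$ because it nets its liabilities across outcomes. We ask how much collateral binary order books need to do the same job when every resting order is funded separately. Books may be listed on sets of outcomes, orders are divisible and reversible, traders can split and merge claims freely, and there are no fees.

The answer depends on what counts as the same job. Offering every bundle at no more than the LMSR's opening cost takes exactly $\frac{n}{n-1}L\log n$. Reproducing the LMSR exactly takes $\Theta(Ln)$. Being *at least as deep* as the LMSR, at every price and for every bundle, takes only $\Theta(L\log n)$, and $O(n^2\log^2n)$ books suffice. If each listed basket contains at most $k\le n/2$ outcomes, this last requirement takes $\Theta\big((n/k)L\log n\big)$. The advantage of netting at matched depth is therefore of order $n/k$, and it is bounded once baskets are unrestricted. The constants in the asymptotic bounds are not optimized.

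## 1 Introduction

The logarithmic market scoring rule (LMSR) of Hanson (2003) quotes every bundle of claims on an $n$-outcome event from a reserve of $L\log n$. Only one outcome occurs, so the same dollar can back sales of many different claims. A fully funded order book cannot reuse money in this way. An offer to sell a claim at price $t$ locks up $1-t$, whatever its maker has offered elsewhere.

Zang, Andrade and Nakajima (2026) quantify this difference. They compare the LMSR with $n$ separately funded outcome books, each carrying an exposure of order $L$, and obtain a collateral ratio of $\Theta(n/\log n)$. As they point out, that exposure is a normalization which they do not derive. Their comparison also fixes the list of contracts at one per outcome. Yet "the winner is one of these five" is also a binary contract, and it can be traded on an equally segregated book. So the gap could come from the lack of netting, or it could come from the choice of contracts and quotes.

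We separate these explanations by keeping segregation and optimizing the contracts and quotes. This gives three questions. First, *how much collateral do books need to match the LMSR's opening prices?* Second, *how much do they need to reproduce the LMSR exactly?* Third, *how much do they need to be at least as deep as the LMSR wherever prices move?*

**Contributions.** We answer all three for uniform opening prices in the frictionless model of §3. First, bids on single outcomes already match the opening cost of every bundle, and the least collateral is exactly $\frac n{n-1}L\log n$ (Proposition 1).

Second, exact reproduction costs $L(n\log n-n+2)$ with one book per outcome. An explicit network with a book on every event lowers this to at most $L(n+2\log n)$, and no network achieves $o(Ln)$ (Theorem 1). Thus $\Theta(n/\log n)$ is the optimal collateral ratio for exact replicas, with no normalization left to choose.

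Third, and this is the main result, the gap disappears up to a constant if the books are allowed to be deeper than the LMSR. With baskets of at most $k\le n/2$ outcomes, the least collateral is $\Theta((n/k)L\log n)$ (Theorem 2). Without a size limit it is $\Theta(L\log n)$, and polynomially many books are enough (Proposition 2). For large $n$, a market that is never worse for traders than the LMSR at the same price is exponentially cheaper to fund than a copy of it.

The model is in §3. We treat the first two questions in §4 and the third in §5, and give the proofs in Appendix A.

### 1.1 A Four-Outcome Example

Take $n=4$ and $L=1$, so that the LMSR needs $\log4\approx1.39$. Four outcome books, each holding $dt/t$ shares at price $t$, reproduce it at a cost of about $3.55$. Most of that money sits behind asks.

Now thin each outcome book to $(1/t-1)\,dt$, and list the baskets $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$ with constant depth $dt$. Traders face exactly the same costs, but the collateral falls to about $3.05$.

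If only the opening costs matter, asks can be dropped altogether. A trader who wants outcome 1 can split a dollar into four claims and sell the other three. Bids at price $1/4$, with total collateral of about $1.85$, then serve every bundle at least as cheaply as the LMSR. Our main construction combines these two devices by placing bids on baskets.

## 2 Background and Related Work

Three lines of work supply the model, the benchmark and the tools.

**Market Makers as Collections of Orders.** We use the duality between cost functions and convex functions of the price (Abernethy, Chen and Wortman Vaughan, 2013). With two outcomes, a proper scoring rule is a mixture of threshold bets (Schervish, 1989). With two assets, Milionis, Moallemi and Roughgarden (2023) study how well limit orders and automated makers approximate a given demand curve.

Bhaskara, Frongillo, Lindgren and Papireddygari (2023) show that running makers in parallel adds their conjugates and their liquidity matrices. Our Lemma 1 specializes that calculus to limit orders. Dudík, Wang, Pennock and Rothschild (2021) combine LMSRs on nested partitions, and Cotton (2026) describes parallel makers with fees as a consolidated book. Our problem runs in the opposite direction: the aggregate is prescribed, and we minimize the total funding of its binary components.

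**Collateral.** Chen and Pennock (2007) relate a single maker's liquidity to its worst-case loss. The closest antecedent is Proposition 6 of Zang, Andrade and Nakajima (2026), described above. Li, Chaliasos and Xu (2026) prove a capacity ceiling for fully solvent sellers of rare events, and exceed it by accepting a small chance of default. Their events can occur together, whereas our outcomes are exclusive and no order can default. We know of no earlier bound that optimizes over the list of segregated contracts.

**Identities and Methods.** Both basket constructions rest on the binomial identities of Hurwitz (1902); see Pitman (2002). Equation (3) below is a form of one of these identities, and we claim only its use as a market design. Its depth profiles belong to the Beta family of Buja, Stuetzle and Shen (2005). The weights in our main construction were suggested by ballot theorems (Takács, 1967).

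Proposition 1 uses a known reverse Pinsker inequality (see Binette, 2019). The lower bound for replicas isolates terms by directional differentiation, as in Diaconis and Shahshahani (1984). It then uses a low-degree polynomial of the kind found in small-error approximations of OR (Buhrman, Cleve, de Wolf and Zalka, 1999). Proposition 2 follows the sampling approach of Spielman and Srivastava (2011).

## 3 Market and Collateral Structure

There are $n\ge3$ outcomes. Let $\Delta$ be the probability simplex and $u$ its uniform point, and write $v(S)=\sum_{i\in S}v_i$. A claim on $S\subseteq[n]$ has payoff vector $\mathbf 1_S$. Traders can split and merge claims at no cost, and a complete set is a dollar. Logarithms are natural.

The benchmark is the LMSR cost function
$$
C_L(q)=L\log\Big(\frac1n\sum_ie^{q_i/L}\Big)=\max_{p\in\Delta}\{p\cdot q-LD(p)\},\qquad D(p)=\sum_ip_i\log(np_i).
$$

### 3.1 Orders and Funding

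A *book* trades a nonempty proper event $S$ against its complement. Its *width* is $\min\{|S|,n-|S|\}$. An ask for $S$ at price $t$ is the same as a bid for $S^c$ at price $1-t$, so we record every order as a bid.

**Definition 1 (Segregated network).** A network is a measure $\mu$ on bids $(S,t)$ with $0<t\le|S|/n$, such that its collateral
$$
K(\mu)=\int t\,d\mu
$$
is finite. It has width at most $k$ if all its books do.

The bound on $t$ says that no order is crossed at the opening price $u$. Each bid holds its full purchase price in cash, so there is no netting even between the two sides of one book. Charging each book only for its more expensive side would change $K$ by a factor of at most two.

Orders are divisible and reversible: a filled bid offers its shares back at the same price, which needs no further funds. Suppose traders fill a fraction $\theta(S,t)\in[0,1]$ of each bid, with $\int\theta\,d\mu<\infty$. Their net payoff is then $\int\theta\,(t\mathbf 1-\mathbf 1_S)\,d\mu$. The least cost of obtaining a bundle $q\in\mathbb R^n$ is therefore
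$$
C_\mu(q)=\inf\Big\{c:\ c\mathbf 1+\int\theta\,(t\mathbf 1-\mathbf 1_S)\,d\mu\ge q\ \text{ for some }\theta\Big\}.
$$
Trades execute atomically across books, and any surplus claims are kept for later trades. After cumulative purchases $q$, a bundle $r$ costs $C_\mu(q+r)-C_\mu(q)$.

### 3.2 Three Standards of Comparison

**Definition 2.** A network $\mu$

1. *matches at the open* if $C_\mu\le C_L$;
2. is *deep* if, for every $q$, every price $p\in\partial C_\mu(q)$ in the interior of $\Delta$, and every $r\in\mathbb R^n$,
$$
C_\mu(q+r)-C_\mu(q)\le L\log\sum_ip_ie^{r_i/L};
$$
3. is *exact* if $C_\mu=C_L$.

The right side in (2) is what the LMSR charges for $r$ when its own price is $p$. So a deep network has no more slippage than the LMSR at any price and for any bundle.

We write $K^{\rm open}$, $K^{\rm deep}$ and $K^{\rm exact}$ for the infimum of $K(\mu)$ under each standard. The arguments $(n,k)$ restrict the width to at most $k$, and the argument $(n)$ leaves it unrestricted.

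A trader with belief $p$ can extract from the opening orders the expected profit
$$
G_\mu(p)=\int(t-p(S))_+\,d\mu .
$$
A book has *depth profile* $w_S$ on $(0,1)$ if it holds $w_S(t)\,dt$ shares of $S$ at price $t$, as bids below $|S|/n$ and as asks above it. When every book has a profile, put
$$
H_\mu(p;v)=\sum_{\{S,S^c\}}w_S(p(S))\,v(S)^2\qquad\text{for }v([n])=0. \tag{1}
$$

**Lemma 1 (Dual form of the standards).** *A network matches at the open if and only if $G_\mu\ge LD$. It is deep if and only if $G_\mu-LD$ is convex. It is exact if and only if $G_\mu=LD$. Exact networks are deep, and deep networks match at the open.*

*A network with depth profiles is deep if*
$$
H_\mu(p;v)\ge L\sum_i\frac{v_i^2}{p_i} \tag{2}
$$
*for all interior $p$ and all $v$ with $v([n])=0$. It is exact if equality always holds.*

In particular, $G_\mu$ is strictly convex for a deep network. Its cost function is then differentiable, so its books jointly display a unique probability vector. The proof is in §A.1.

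## 4 Opening Prices and Exact Replicas

### 4.1 Matching at the Open

**Proposition 1 (Bids suffice at the open).** *For every width limit $k\ge1$,*
$$
K^{\rm open}(n,k)=\frac{n}{n-1}\,L\log n .
$$
*The minimum is attained by one bid on each outcome, at price $1/n$, for $\frac n{n-1}L\log n$ shares.*

These bids offer only $1/n$ per share, which is why they are cheap to fund. But they hold no depth at any other price, so they do not meet the stronger standards. The proof is in §A.2.

### 4.2 Reproducing the LMSR

Outcome books with depth $L/t$ give equality in (2). There is also a less obvious replica, which comes from the identity
$$
\sum_i\frac{v_i^2}{p_i}=\sum_{\{S,S^c\}}p(S)^{|S|-2}\,p(S^c)^{|S^c|-2}\,v(S)^2,\qquad v([n])=0. \tag{3}
$$

**Theorem 1 (Exact replication takes linear collateral).** *Let $n\ge3$.*

*(i) (Outcome books.) $K^{\rm exact}(n,1)=L(n\log n-n+2)$.*

*(ii) (All books.) The network with profile $w_S(t)=L\,t^{|S|-2}(1-t)^{n-|S|-2}$ on every book is exact. Its collateral is at most $L(n+2\log n)$.*

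*(iii) (Lower bound.) There is an absolute constant $c>0$ such that $K^{\rm exact}(n)\ge cLn$.*

Part (ii) moves most of the expensive asks on single outcomes into basket books. Part (iii) shows that this cannot be carried to completion. Exactness forces polynomial relations among the profiles of books of different sizes. Those relations prevent the depth on single outcomes from stopping abruptly at the opening price, so $\Omega(Ln)$ dollars must remain behind single-outcome asks. The proof is in §A.3.

## 5 Depth at Every Price

A deep network needs only an inequality in (2), so those relations do not constrain it. Collateral scales linearly with $L$, and we describe the construction for $L=1$.

### 5.1 Ladders on Random Baskets

Measure prices from the open by $x_i=np_i-1\ge-1$. Condition (2) becomes
$$
\frac1nH_\mu(p;v)\ge\sum_i\frac{v_i^2}{1+x_i}.
$$

Outcomes whose prices have fallen are easy to serve. Let $\mathcal B_\gamma$ place bids on each outcome with density $1/t+\gamma n\log n$ on $(0,1/n)$. Then
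$$
K(\mathcal B_\gamma)=1+\frac\gamma2\log n,\qquad \frac1nH_{\mathcal B_\gamma}=\sum_{j:\,x_j<0}v_j^2\Big(\frac1{1+x_j}+\gamma\log n\Big). \tag{4}
$$

An outcome whose price has risen is harder to serve, because its own book can supply depth only through asks. We serve it through baskets that also contain enough fallen outcomes to remain near their opening price.

For an interval $I$, let the *ladder* $\Lambda(S,I)$ have depth $n$ at those prices $t\in(0,1)$ for which $nt-|S|\in I$. It contributes $v(S)^2\,\mathbf 1\{x(S)\in I\}$ to $H/n$, and its collateral is at most
$$
\frac{|S|}{n}\,\big|I\cap(-\infty,0]\big|+\big|I\cap(0,\infty)\big|. \tag{5}
$$
Ladders on $\emptyset$ and $[n]$ contribute nothing and are omitted.

Fix $a=2000$ and put $I_\tau=[6a\tau-3a,\,6a\tau]$. For $R\subseteq[n]$, let $S_\tau$ contain each element of $R$ independently with probability $\tau$. Define the deterministic network
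$$
\mathcal N_R=\int_{n^{-2}}^1\mathbb E\,\Lambda(S_\tau,I_\tau)\,\frac{d\tau}{\tau^2}.
$$
By (5), the ladder at $\tau$ costs at most $9a\tau$ on average. Hence
$$
K(\mathcal N_R)\le18a\log n. \tag{6}
$$

Each ladder covers a price range of only $O(1/n)$. The next lemma shows that, at any price vector, enough of them are active to supply depth in every direction.

**Lemma 2 (Window inequality).** *Let $n\ge4$, $x\in[-1,n-1]^n$ and $R\subseteq[n]$, with $x(R)\le0$. For every $v\in\mathbb R^n$,*
$$
\int_{n^{-2}}^1\mathbb E\big[v(S_\tau)^2\,\mathbf 1\{x(S_\tau)\in I_\tau\}\big]\frac{d\tau}{\tau^2}
\ \ge\ \frac1{128}\sum_{i\in R:\,x_i\ge0}\frac{v_i^2}{1+x_i}-3\log n\sum_{j\in R:\,x_j<0}v_j^2 .
$$

The intuition is that no price can fall by more than $1/n$ from the open. As a random basket grows, its displacement $x(S_\tau)$ may jump upward, but it descends in steps of at most one and cannot skip the window. The proof is in §A.4.

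Taking $R=[n]$, the lemma and (4) show that $128\,\mathcal N_{[n]}+\mathcal B_{384}$ is deep. By (4) and (6), its collateral is $O(\log n)$.

### 5.2 The Value of Netting

A platform may be unwilling to list very large baskets. The following theorem gives the cost of any limit on their size.

**Theorem 2 (Basket width replaces netting).** *There are absolute constants $0<c_1<c_2$ such that, for all $n\ge3$ and all integers $1\le k\le n/2$,*
$$
c_1\,\frac nk\,L\log n\ \le\ K^{\rm deep}(n,k)\ \le\ c_2\,\frac nk\,L\log n .
$$
*In particular, $K^{\rm deep}(n)=\Theta(L\log n)$.*

With one book per outcome, the ratio to the LMSR's collateral is $\Theta(n)$. This exceeds the ratio of Zang, Andrade and Nakajima, because matching depth at all prices requires an average exposure of order $L\log n$ per book. The ratio then falls in inverse proportion to the permitted width. The proof is in §A.5.

The network $\mathcal N_{[n]}$ lists exponentially many books, but a polynomial sample of them is enough.

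**Proposition 2 (Polynomially many books).** *With unrestricted width, there is a deep network with collateral $O(L\log n)$ that uses $O(n^2\log^2n)$ books.*

The proof is in §A.6.

## 6 Conclusion and Open Directions

In this model, segregation costs a factor $\Theta(n/\log n)$ if books must reproduce the LMSR. It costs a factor $\Theta(n/k)$ if books of width at most $k$ need only be at least as deep. A platform that lists large baskets can therefore supply the LMSR's depth with the same order of collateral, while funding every order separately.

The results have four limitations.

1. The constants are poor. The construction in §5.1 gives about $5\times10^6\,L\log n$, and the constant in Theorem 1(iii) is very small. It is open whether $K^{\rm deep}(n)=(1+o(1))L\log n$.
2. We treat only uniform opening prices.
3. We assume free conversion between claims and atomic execution. Gebele, Mutzel and Matthes (2026) show that conversion on a real venue can be one-sided.
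4. We study what can be funded, and do not ask what competitive makers would choose to post. A deep network pays an informed trader at least as much in expectation as the LMSR does from the same price. Whether tail demand can finance such a network in equilibrium remains open.

## References

- Abernethy, J., Chen, Y., and Wortman Vaughan, J. (2013). Efficient market making via convex optimization, and a connection to online learning. *ACM Trans. Econ. Comput.* 1(2).
- Bhaskara, A., Frongillo, R., Lindgren, E., and Papireddygari, M. (2023). A general theory of liquidity provisioning for prediction markets. arXiv:2311.08725.
- Binette, O. (2019). A note on reverse Pinsker inequalities. *IEEE Trans. Inform. Theory* 65.
- Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Buja, A., Stuetzle, W., and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Manuscript.
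- Chen, Y., and Pennock, D. (2007). A utility framework for bounded-loss market makers. *UAI*.
- Cotton, P. (2026). Non-convex market makers: coherence without convexity, friction, and parallel composition. arXiv:2611.00502.
- Diaconis, P., and Shahshahani, M. (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5.
- Dudík, M., Wang, X., Pennock, D., and Rothschild, D. (2021). Log-time prediction markets for interval securities. arXiv:2102.07308.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35.
- Gebele, J., Mutzel, T., and Matthes, F. (2026). Executable arbitrage and market efficiency in prediction markets. arXiv:2608.00666.
- Hanson, R. (2003). Combinatorial information market design. *Inform. Syst. Frontiers* 5.
- Hurwitz, A. (1902). Über Abel's Verallgemeinerung der binomischen Formel. *Acta Math.* 26.
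- Li, W., Chaliasos, S., and Xu, J. (2026). A portfolio underwriting AMM for tail liquidity in rare-event prediction markets. arXiv:2611.41626.
- Milionis, J., Moallemi, C., and Roughgarden, T. (2023). Complexity-approximation trade-offs in exchange mechanisms: AMMs vs. LOBs. *Financial Cryptography*.
- Pitman, J. (2002). Forest volume decompositions and Abel–Cayley–Hurwitz multinomial expansions. *J. Combin. Theory A* 98.
- Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.
- Shevtsova, I. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.* 82.
- Spielman, D., and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
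- Zang, C., Andrade, G. P., and Nakajima, T. (2026). Who aggregates information? Screening, rent, and the coexistence of CLOB and AMM prediction markets. arXiv:2609.20017.

## A Proofs

We set $L=1$ throughout and use four published results.

**Hurwitz's identities** (Hurwitz, 1902; Pitman, 2002). Let $E$ be a finite set, $\alpha>0$, $q_l\ge0$ for $l\in E$, and $t_A=\alpha+q(A)$. Then
$$
\sum_{A\subseteq E}t_A^{|A|-1}(1-t_A)^{|E|-|A|}=\frac1\alpha, \tag{H1}
$$
$$
\sum_{A\subseteq E}t_A^{|A|}(1-t_A)^{|E|-|A|}=\sum_{B\subseteq E}|B|!\prod_{l\in B}q_l=\int_0^\infty e^{-\lambda}\prod_{l\in E}(1+\lambda q_l)\,d\lambda. \tag{H2}
$$

**Berry–Esseen inequality** (the constant is below one; Shevtsova, 2010). Let $\xi$ be a sum of independent centered variables, each bounded by $1$ in absolute value, with total variance $s^2>0$. Let $Z$ be standard normal. Then $|\Pr(\xi\in I)-\Pr(sZ\in I)|\le2/s$ for every interval $I$.

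**Feige's inequality** (Feige, 2006). If $X$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr(X<\mathbb EX+1)\ge1/13$.

**Matrix Chernoff bound** (Tropp, 2012). Let $X_l$ be independent positive semidefinite $n\times n$ matrices of norm at most $B$, with $\lambda_{\min}(\sum\mathbb EX_l)\ge b$. Then $\Pr\big(\lambda_{\min}(\sum X_l)<b/2\big)\le ne^{-b/(8B)}$.

### A.1 Proof of Lemma 1

*Step 1 (duality).* The function $G_\mu$ is convex and nonnegative, and $G_\mu(u)=0$. It is continuous on $\Delta$ by dominated convergence. The set of attainable payoff vectors is convex, and the supremum of their expectations under $p$ is $G_\mu(p)$. The minimax theorem therefore gives
$$
C_\mu(q)=\max_{p\in\Delta}\{p\cdot q-G_\mu(p)\}.
$$
Conjugation is an order-reversing involution on closed convex functions. This proves the criteria for matching at the open and for exactness.

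*Step 2 (depth).* Let $p$ be interior and $p\in\partial C_\mu(q)$, or equivalently $q\in\partial G_\mu(p)$. As functions of $r$, the two sides of the inequality in Definition 2(2) are the conjugates of
$$
p'\mapsto G_\mu(p')-G_\mu(p)-q\cdot(p'-p)\quad\text{and}\quad p'\mapsto D(p')-D(p)-\nabla D(p)\cdot(p'-p).
$$
So the inequality holds for all $r$ exactly when $q-\nabla D(p)$ is a subgradient of $G_\mu-D$ at $p$.

If $\mu$ is deep, then $G_\mu-D$ is continuous and has a subgradient at every interior point, so it is convex. Conversely, if $G_\mu-D$ is convex, the subdifferential sum rule gives the required property. Exactness then implies depth. Taking $q=0$ and $p=u$ shows that depth implies matching at the open.

*Step 3 (profiles).* Suppose all books have profiles. Along an interior segment with direction $v$, the function $G_\mu$ has an absolutely continuous derivative. Its second derivative equals $H_\mu(p;v)$ almost everywhere, while that of $D$ is $\sum_iv_i^2/p_i$. Thus (2) makes $G_\mu-D$ convex.

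Equality in (2) makes $G_\mu-D$ affine. Both functions are differentiable at $u$ and attain their minimum value $0$ there, so the affine function is zero. ∎

### A.2 Proof of Proposition 1

*Step 1 (lower bound).* At each vertex $e_i$ we need $G_\mu(e_i)\ge\log n$. Averaging over $i$ gives
$$
\log n\le\int t\Big(1-\frac{|S|}n\Big)d\mu\le\frac{n-1}nK(\mu).
$$

*Step 2 (construction).* Put $b=\frac n{n-1}\log n$. The stated bids have collateral $b$, and $G_\mu(p)=b\,\delta(p)$, where
$$
\delta(p)=\sum_i(1/n-p_i)_+=\sum_i(p_i-1/n)_+ .
$$
The convex function $f(y)=y\log y-y+1$ lies below its chords. Hence $f(y)\le1-y$ on $[0,1]$ and $f(y)\le(b-1)(y-1)$ on $[1,n]$. It follows that $D(p)=\frac1n\sum_if(np_i)\le b\,\delta(p)$. ∎

### A.3 Proof of Theorem 1

*Step 1 (the identity).* By polarization, a quadratic form on $\{v:v([n])=0\}$ is determined by its values at the vectors $e_i-e_j$. For such a vector, put $E=[n]\setminus\{i,j\}$ and $t_A=p_i+p(A)$. The right side of (3) is then
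$$
\sum_{A\subseteq E}t_A^{|A|-1}(1-t_A)^{|E|-|A|-1}.
$$
Multiply each term by $(1-t_A)+t_A$. The first resulting sum is $1/p_i$ by (H1). The second is $1/p_j$, by (H1) applied to the complements $E\setminus A$. This proves (3), so the network in (ii) is exact by Lemma 1.

*Step 2 (its collateral).* Let $B_t$ be binomial with parameters $n$ and $t$. The collateral is
$$
\sum_{s=1}^{n-1}\binom ns\int_0^{s/n}t^{s-1}(1-t)^{n-s-2}\,dt=\int_0^{1-1/n}\frac{\Pr(nt<B_t\le n-1)}{t(1-t)^2}\,dt .
$$
Bound the probability by $nt$ for $t<1/n$, and by $1$ otherwise. The integral is then at most
$$
\frac n{n-1}+\Big(2\log(n-1)+n-\frac n{n-1}\Big),
$$
which proves (ii).

*Step 3 (relations forced by exactness).* Let $\mu$ be any exact network. Grouping its orders by book, write
$$
D(p)=\sum_{S\ni1,\ S\ne[n]}g_S(p(S)),
$$
where each $g_S$ is convex and continuous on $[0,1]$. The depth of the book is the nonnegative measure $w_S=g_S''$ on $(0,1)$. Put $m=n-2$. For $0\le j\le m$, let $W_j$ be the sum of $w_S$ over the sets $S$ that contain $1$ and avoid $2,\dots,j+2$.

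Restrict the identity to the face spanned by outcomes $1,\dots,j+2$. In the interior of that face, differentiate once in each direction $e_1-e_2,\dots,e_1-e_{j+2}$, in the sense of distributions. A term with $i\in S$, for some $2\le i\le j+2$, is constant along $e_1-e_i$ and disappears. The other terms $g_S(p(S))$ depend only on $p_1$. When $j\ge1$, the terms of $D$ other than $p_1\log(np_1)$ also disappear. We conclude that
$$
W_0=\frac1{t(1-t)},\qquad W_1=\frac1t,\qquad W_j-\frac1t\ \text{ is a polynomial of degree at most }j-2\quad(j\ge2). \tag{7}
$$

At width one, the only set contributing to $W_1$ is $\{1\}$. The same argument applies to each outcome, so every outcome book must have depth $1/t$. This network is exact, and its collateral is
$$
n\int_0^{1/n}dt+n\int_{1/n}^1\frac{1-t}t\,dt=n\log n-n+2 .
$$
This proves (i).

*Step 4 (a kernel that preserves degrees).* For (iii), average $\mu$ over all permutations of the outcomes. This preserves both exactness and collateral. By the formula for $W_0$ and symmetry, every $w_S$ has a density. Write $w_s$ for this density when $|S|=s+1$, and set
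$$
\pi_s(t)=t(1-t)\binom ms w_s(t),\qquad0\le s\le m.
$$
For almost every $t$ these numbers form a probability vector, and
$$
t(1-t)W_j(t)=\sum_s\pi_s(t)\,b_j(s),\qquad b_j(s)=\frac{\binom{m-j}s}{\binom ms}=\prod_{l=0}^{j-1}\frac{m-s-l}{m-l}.
$$
The polynomial $b_j$ has degree $j$ and satisfies $b_j(0)=1$. By (7), the left side is a polynomial of degree at most $j$ that equals $1$ at $t=0$. Taking linear combinations gives the following property.

> If $Q$ is a polynomial of degree $d\le m$, then $\sum_s\pi_s(t)Q(s)$ agrees almost everywhere with a polynomial $F$ of degree at most $d$, and $F(0)=Q(0)$.

The asks on single outcomes alone give
$$
K(\mu)\ge n\int_{1/n}^1(1-t)w_0(t)\,dt=n\int_{1/n}^1\pi_0(t)\,\frac{dt}t. \tag{8}
$$

*Step 5 (a test polynomial).* Let $T_d$ be the Chebyshev polynomial of degree $d$. Recall that $T_d\big(\frac{1+r^2}{1-r^2}\big)=\cosh(2d\operatorname{artanh}r)$. Put $M=\lceil\sqrt n\rceil$ and
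$$
\ell(y)=\frac{1-T_M(1-2y)}{2M^2y},\qquad Q(s)=(1-s)\,\ell(s/n)\,\frac{T_{10M}\big(\frac{n+2-2s}{n-2}\big)}{T_{10M}\big(\frac{n+2}{n-2}\big)} .
$$
The polynomial $\ell$ has degree $M-1$, with $\ell(0)=1$ and $0\le\ell(y)\le1/(M^2y)$ on $(0,1]$. Hence $Q$ has degree $11M$, with $Q(0)=1$ and $Q(1)=0$. For $2\le s\le n$,
$$
|Q(s)|\le\varepsilon:=1\big/\cosh\big(20M\operatorname{artanh}\sqrt{2/n}\big).
$$
For large $n$ we have $11M\le m$. Step 4 then gives a polynomial $F$ of degree at most $11M$, with $F(0)=1$ and $|F|\le\pi_0+\varepsilon$ almost everywhere on $(0,1)$.

*Step 6 (extrapolation to zero).* Let $t_0,\dots,t_{11M}$ be the Chebyshev extreme points of $[1/n,2/3]$. Let $c_l$ be their Lagrange coefficients for evaluation at $0$. These coefficients alternate in sign, so interpolating the Chebyshev polynomial itself gives
$$
\Gamma:=\sum_l|c_l|=\cosh\big(22M\operatorname{artanh}\sqrt{3/(2n)}\big).
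$$
Apply the interpolation formula to $t\mapsto F(\theta t)$. For almost every $\theta\in[1,3/2]$,
$$
1\le\Gamma\varepsilon+\sum_l|c_l|\,\pi_0(\theta t_l).
$$
Integrating against $d\theta/\theta$ gives
$$
(1-\Gamma\varepsilon)\log\tfrac32\le\Gamma\int_{1/n}^1\pi_0(t)\,\frac{dt}t .
$$
As $n\to\infty$, the quantity $\Gamma$ tends to $\cosh(22\sqrt{3/2})$, and $\Gamma\varepsilon$ tends to $\cosh(22\sqrt{3/2})/\cosh(20\sqrt2)<0.3$. So the last integral in (8) is bounded below by a positive constant for all large $n$. Proposition 1 covers the finitely many remaining $n$, after decreasing $c$ if necessary. ∎

### A.4 Proof of Lemma 2

We first evaluate an analogous integral exactly when all displacements are nonnegative. We then replace the negative displacements by a drift and Gaussian noise, and compare.

*Step 1 (an exact formula).* Let $E$ be a finite set with weights $h_l\ge0$. Let $\beta>0$ and $z=h(E)+\beta$. Let $A_\tau$ contain each element of $E$ independently with probability $\tau$, and put
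$$
m(\lambda)=e^{-\beta\lambda}\prod_{l\in E}(1+\lambda h_l)e^{-\lambda h_l}.
$$
We claim that for every interval $J\subset(0,\beta)$, every $v\in\mathbb R^E$ and every $c\in\mathbb R$,
$$
\begin{aligned}
&\int_0^1\mathbb E\big[(v(A_\tau)+c\tau)^2\,\mathbf 1\{z\tau-h(A_\tau)\in J\}\big]\frac{d\tau}{\tau^2}\\
&\quad=\int_J\bigg\{\sum_i\frac{v_i^2}{b+h_i}+\int_0^\infty m(\lambda)\Big[\Big(c+\sum_i\frac{v_i}{1+\lambda h_i}\Big)^2-\sum_i\frac{v_i^2}{(1+\lambda h_i)^2}\Big]d\lambda\bigg\}\,db .
\end{aligned}\tag{9}
$$
For each value $A$ of $A_\tau$, substitute $\tau=t_A:=(b+h(A))/z$, which lies in $(0,1)$ for $b\in J$. The left side becomes the integral over $b\in J$ of
$$
\frac1z\sum_{A\subseteq E}t_A^{|A|-2}(1-t_A)^{|E|-|A|}\,(v(A)+ct_A)^2 .
$$
Expand the square. By (H1) on $E\setminus\{i\}$, the coefficient of $v_i^2$ is $1/(b+h_i)$.

For the other terms, apply (H2) on $E\setminus\{i,j\}$, on $E\setminus\{i\}$ and on $E$, and rescale $\lambda$ by $z$. The coefficients of $2v_iv_j$ (for $i\ne j$), of $2cv_i$ and of $c^2$ are respectively
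$$
\int_0^\infty\frac{m(\lambda)\,d\lambda}{(1+\lambda h_i)(1+\lambda h_j)},\qquad\int_0^\infty\frac{m(\lambda)\,d\lambda}{1+\lambda h_i},\qquad\int_0^\infty m(\lambda)\,d\lambda .
$$
This proves (9).

*Step 2 (two auxiliary systems).* Let $P=\{i\in R:x_i\ge0\}$ and $N=R\setminus P$, and write
$$
U=\sum_{i\in P}\frac{v_i^2}{1+x_i},\qquad W=\sum_{j\in N}v_j^2,\qquad\sigma^2=\sum_{j\in N}x_j^2\le n .
$$
Define
$$
X_\tau=x(S_\tau\cap P)+\tau x(N),\qquad V_\tau=v(S_\tau\cap P)+\tau v(N).
$$

For $\kappa\in\{1,2\}$, apply (9) to the following system. The set $E$ consists of $P$, with $h_i=x_i$, together with $M$ auxiliary elements that have weight $\kappa\sigma/\sqrt M$ and $v$-value zero. Take
$$
\beta=6a-x(R)\ge6a,\qquad c=v(N),\qquad J=[a,2a].
$$
The left side of (9) is then
$$
F_\kappa=\int_0^1\mathbb E\big[V_\tau^2\,\mathbf 1\{X_\tau+\kappa\zeta_\tau\in I_\tau^\circ\}\big]\frac{d\tau}{\tau^2}.
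$$
Here $I_\tau^\circ=[6a\tau-2a,\,6a\tau-a]$ is the middle third of $I_\tau$. The noise
$$
\zeta_\tau=\sigma M^{-1/2}\big(\mathrm{Bin}(M,\tau)-M\tau\big)
$$
is independent of $S_\tau$ and has variance $s_\tau^2=\sigma^2\tau(1-\tau)$.

Let $m_\kappa$ be the function $m$ for system $\kappa$. The function $(1+y)e^{-y}$ is decreasing and at most one on $[0,\infty)$. Therefore, for each $i\in P$,
$$
0\le m_1-\tfrac18m_2\le m_1\le(1+\lambda x_i)\,e^{-\lambda(6a+x_i)} .
$$
In the formula for $F_1-\frac18F_2$, the squared term thus has a nonnegative weight and can be dropped. This leaves
$$
F_1-\tfrac18F_2\ge a\sum_{i\in P}v_i^2\bigg[\frac{7/8}{2a+x_i}-\int_0^\infty\frac{e^{-\lambda(6a+x_i)}}{1+\lambda x_i}\,d\lambda\bigg].
$$
The inner integral is at most $1/(6a+x_i)$. It is also at most $0.6/x_i$, because $\int_0^\infty e^{-y}(1+y)^{-1}dy=0.596\ldots$. Use the first bound when $x_i\le8a$ and the second otherwise. In both cases the integral is at most $\frac34(2a+x_i)^{-1}$, and so
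$$
F_1-\tfrac18F_2\ge\frac a8\sum_{i\in P}\frac{v_i^2}{2a+x_i}\ge\frac U{16}. \tag{10}
$$

*Step 3 (removing small $\tau$).* Let $\tau\le n^{-2}$. Since $X_\tau\ge-n\tau$ and $n\ge4$, the event in $F_1$ forces
$$
\zeta_\tau\le-a+(6a+n)\tau\le-a/2 .
$$
This last event is independent of $V_\tau$, and by Chebyshev's inequality it has probability at most $4n\tau/a^2$. Also
$$
\mathbb EV_\tau^2=\tau(1-\tau)\sum_{i\in P}v_i^2+\tau^2v(R)^2\le2\tau\sum_{i\in R}v_i^2\le2\tau n(U+W),
$$
where we used $1+x_i\le n$. So this range of $\tau$ contributes at most $8(U+W)/a^2\le(U+W)/32$ to $F_1$. Its contribution to $F_2$ is nonnegative.

Remove this range from (10) and let $M\to\infty$. The central limit theorem and bounded convergence give
$$
\int_{n^{-2}}^1\mathbb E\Big[V_\tau^2\Big(\mathbf 1\{X_\tau+s_\tau Z\in I_\tau^\circ\}-\tfrac18\mathbf 1\{X_\tau+2s_\tau Z\in I_\tau^\circ\}\Big)\Big]\frac{d\tau}{\tau^2}\ge\frac{U-W}{32}, \tag{11}
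$$
where $Z$ is an independent standard normal. If $\sigma=0$, no limit is needed.

*Step 4 (comparison with the true noise).* Let $\xi$ be a sum of independent centered variables bounded by one, with variance $s^2$. Let $I$ be an interval of length $a$, and let $I^+$ be the concentric interval of length $3a$. We claim that
$$
\Pr(\xi\in I^+)\ge\tfrac12\Big[\Pr(sZ\in I)-\tfrac18\Pr(2sZ\in I)\Big]. \tag{12}
$$
This is clear if $s=0$ or if the bracket is nonpositive. Otherwise there is a point $y\in I$ at which the density of $sZ$ exceeds one eighth of the density of $2sZ$. That condition reads $e^{-3y^2/(8s^2)}>1/16$, so $|y|<3s$. Note that $I^+\supseteq[y-a,y+a]$.

If $s\le a/5$, then $I^+\supseteq[-2s,2s]$. Chebyshev's inequality gives $\Pr(\xi\in I^+)\ge3/4$, which is enough.

If $s>a/5$, then $I^+\cap[-3s,3s]$ has length at least $\min\{a,3s\}\ge3a/5$. The standard normal density exceeds $0.004$ on $[-3,3]$, and $a=2000$. Hence $\Pr(sZ\in I^+)\ge4/s$. The Berry–Esseen inequality now gives $\Pr(\xi\in I^+)\ge\frac12\Pr(sZ\in I^+)$, which proves (12).

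*Step 5 (conclusion).* Write $x(S_\tau)=X_\tau+\xi_\tau$, where
$$
\xi_\tau=\sum_{j\in N}x_j\big(\mathbf 1\{j\in S_\tau\}-\tau\big).
$$
The variable $\xi_\tau$ has variance $s_\tau^2$ and is independent of $S_\tau\cap P$. Its summands are bounded by one because $x_j\ge-1$. Condition on $S_\tau\cap P$ and apply (12) with $I=I_\tau^\circ-X_\tau$. Then (11) yields
$$
\int_{n^{-2}}^1\mathbb E\big[V_\tau^2\,\mathbf 1\{x(S_\tau)\in I_\tau\}\big]\frac{d\tau}{\tau^2}\ge\frac{U-W}{64}.
$$
Finally, $v(S_\tau)^2\ge\frac12V_\tau^2-(v(S_\tau)-V_\tau)^2$, and the last square has mean at most $\tau W$. The integral in the lemma is therefore at least
$$
\frac{U-W}{128}-2W\log n\ \ge\ \frac U{128}-3W\log n. \qquad∎
$$

### A.5 Proof of Theorem 2

*Step 1 (lower bound).* If $n<64$ or $k>n/8$, then $n/k$ is bounded and Proposition 1 suffices. Otherwise let $\mu$ be a deep network of width at most $k$, and fix $i\ne j$.

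For $z\in[2/n,1/4]$, let $p^z$ give mass $z$ to each of $i$ and $j$ and spread the rest evenly. Put $\delta=1/(2n)$, and consider second differences at $p^z$ with step $\delta(e_i-e_j)$. The second difference of $D$ is at least $2\delta^2/z$. Since $G_\mu-D$ is convex,
$$
\int\mathbf 1\{S\text{ separates }i,j\}\,\big(\delta-|t-p^z(S)|\big)_+\,d\mu\ge\frac{2\delta^2}z. \tag{13}
$$

Let $T$ be the smaller side of a book that separates $i$ from $j$. Then
$$
p^z(T)=z+(|T|-1)\frac{1-2z}{n-2}.
$$
This affine function of $z$ has slope at least $3/4$, and it equals $|T|/n$ at $z=1/n$. On our range it therefore lies between $|T|/n+3/(4n)$ and $3/8$. So no bid on $T$ contributes to (13), and a bid on $T^c$ contributes only if $t\ge1/2$.

Integrate (13) over $z$. Each share contributes at most $\frac43\delta^2$, so
$$
\mu\{t\ge\tfrac12,\ S\text{ separates }i,j\}\ge\tfrac32\log(n/8).
$$
A book of width at most $k$ separates at most a fraction $2k/n$ of all pairs. Averaging over pairs gives
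$$
K(\mu)\ge\frac{3n}{8k}\log\frac n8\ge\frac{3n}{16k}\log n .
$$

*Step 2 (construction).* Theorem 1(i) covers $n=3$, so assume $n\ge4$. Put $\rho=k/(1000n)$. Let $R$ contain each outcome independently with probability $\rho$, and let $R'$ be a uniformly random subset of $R$. Define
$$
\mu_0=\frac1\rho\,\mathbb E\Big[\mathbf 1\{|R|\le k\}\Big(\mathcal N_{R'}+\sum_h\frac1h\,\Lambda(R',[-h,h])\Big)\Big],
$$
where $h$ runs over the powers of two in $[1,80n]$. This network has width at most $k$. By (5) and (6), its collateral is $O((n/k)\log n)$.

*Step 3 (depth supplied by one block).* Fix an interior price $p$ and a direction $v$, and put $y_i=1+x_i$. Condition on $R$, and set
$$
\omega=1+|x(R)|+\|x_R\|_2\le4n,
$$
where $x_R$ is the restriction of $x$ to $R$. Choose a power of two $h\in[10\omega,20\omega]$. Since $\mathbb E\,x(R')^2\le\omega^2/4$, we have $\Pr(|x(R')|>h)\le1/400$.

The variable $v(R')$ is a constant plus a Rademacher sum. Hence
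$$
\mathbb E\,v(R')^4\le3\big(\mathbb E\,v(R')^2\big)^2,\qquad\mathbb E\,v(R')^2\ge\tfrac14\sum_{i\in R}v_i^2 .
$$
By Cauchy–Schwarz, the ladder with this $h$ contributes to $H/n$ at least
$$
\frac1h\Big(1-\frac{\sqrt3}{20}\Big)\frac14\sum_{i\in R}v_i^2\ge\frac1{100\,\omega}\sum_{i\in R}v_i^2 .
$$

Now apply Lemma 2 to $\mathcal N_{R'}$ whenever $x(R')\le0$; otherwise its contribution is nonnegative. Averaged over $R'$, the block contributes at least
$$
\sum_{i\in R:\,x_i\ge0}\alpha_i(R)\,v_i^2-3\log n\sum_{j\in R:\,x_j<0}v_j^2,
$$
where
$$
\alpha_i(R)=\frac{\Pr(i\in R',\ x(R')\le0\mid R)}{128\,y_i}+\frac1{100\,\omega}.
$$

*Step 4 (good blocks).* Let $i\in R$ with $x_i\ge0$, and put $T=R\setminus\{i\}$. We claim that $x(T)\le1$ implies $\alpha_i(R)\ge1/(3000\,y_i)$.

The event $i\in R'$ has probability $1/2$. Given this event, $x(R')=x_i+\frac12(x(T)+Y)$, where $Y=\sum_{l\in T}\pm x_l$ has independent uniform signs. There are three cases.

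- If $x(T)\le-2y_i$, then $Y\le0$ implies $x(R')\le0$. This has probability at least $1/2$.
- If $\|x_T\|_2\ge4y_i$, then $Y\le-\frac12\|x_T\|_2$ implies $x(R')\le0$. By symmetry and the Paley–Zygmund inequality, this has probability at least $3/32$.
- Otherwise $|x(T)|\le2y_i$ and $\|x_T\|_2\le4y_i$, so $\omega\le8y_i$.

The first term of $\alpha_i(R)$ proves the claim in the first two cases, and the second term proves it in the third.

*Step 5 (good blocks are frequent).* Fix $i$ with $x_i\ge0$. The set $T=R\setminus\{i\}$ is independent of the event $i\in R$. We treat its negative and nonnegative coordinates separately.

Apply Feige's inequality to the variables $|x_j|\,\mathbf 1\{j\notin R\}$ with $x_j<0$. With probability at least $1/13$, the negative coordinates contribute at most their mean plus one to $x(T)$.

Among the nonnegative coordinates other than $i$, consider the $\lceil1/\rho\rceil$ largest, or all of them if there are fewer. With probability at least $1/3$, none of these lies in $R$. If any positive coordinates remain, let $b$ be the largest of them. Feige's inequality, scaled by $b$, shows that with probability at least $1/13$ the remaining coordinates contribute at most their mean plus $b$. The excluded coordinates had mean contribution at least $b$. So, with probability at least $1/39$, the nonnegative coordinates together contribute at most their mean.

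The two parts are independent, and $\mathbb E\,x(T)=-\rho x_i\le0$. Therefore $\Pr(x(T)\le1)\ge1/507$. Markov's inequality gives $\Pr(|T|\ge k)\le1/1000$. It follows that
$$
\Pr\big(i\in R,\ x(T)\le1,\ |R|\le k\big)\ge\rho/1100 .
$$

*Step 6 (conclusion).* Put $c_0=1/(3000\cdot1100)$. Steps 3–5 give
$$
\frac1nH_{\mu_0}(p;v)\ge c_0\sum_{i:\,x_i\ge0}\frac{v_i^2}{1+x_i}-3\log n\sum_{j:\,x_j<0}v_j^2 .
$$
By (4) and Lemma 1, the network $c_0^{-1}\mu_0+\mathcal B_{3/c_0}$ is deep. It has width at most $k$ and collateral $O((n/k)\log n)$. ∎

### A.6 Proof of Proposition 2

*Step 1 (sampling).* Assume $n\ge4$ and take $R=[n]$. On pairs $(\tau,S)$ with $\tau\in[n^{-2},1]$, consider the measure
$$
|S|\Pr(S_\tau=S)\,\tau^{-2}\,d\tau .
$$
Its total mass is $\Sigma=2n\log n$. Draw $m$ independent pairs $(\tau_l,S_l)$ from its normalization, and set
$$
\mu_1=\frac1m\sum_{l=1}^m\frac{\Sigma}{|S_l|}\,\Lambda\big(S_l,\ I_{\tau_l}+[0,\tau_l]\big).
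$$
By (5), $\mathbb EK(\mu_1)\le2(9a+1)\log n$. So, with probability at least $1/2$, the collateral is at most twice this bound.

*Step 2 (a grid of prices).* Let $\mathcal X$ be the set of $x\in n^{-3}\mathbb Z^n\cap[-1,n-1]^n$ with $x([n])\le0$. It has at most $(n^4+1)^n$ points. For $x\in\mathcal X$, put $\|v\|_x^2=\sum_iv_i^2/(1+(x_i)_+)$ and
$$
\Phi_l(v)=\frac{\Sigma}{|S_l|}\,v(S_l)^2\,\mathbf 1\{x(S_l)\in I_{\tau_l}\}+4\log n\sum_{j:\,x_j<0}v_j^2 .
$$
Lemma 2 gives $\mathbb E\,\Phi_l(v)\ge\|v\|_x^2/128$.

When the indicator equals one, $\sum_{i\in S_l}(1+(x_i)_+)\le2|S_l|+6a$. By Cauchy–Schwarz, $\Phi_l(v)\le B\|v\|_x^2$, where
$$
B=(2+6a)\Sigma+4\log n=O(n\log n).
$$
Apply the matrix Chernoff bound in coordinates orthonormal for $\|\cdot\|_x$, and take a union bound over $\mathcal X$. We obtain
$$
\frac1m\sum_l\Phi_l(v)\ge\frac{\|v\|_x^2}{256}\qquad\text{for all }v\in\mathbb R^n\text{ and all }x\in\mathcal X, \tag{14}
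$$
except with probability at most $n(n^4+1)^ne^{-m/(1024B)}$. This is below $1/2$ for some $m=O(n^2\log^2n)$. Fix a sample that satisfies both (14) and the collateral bound.

*Step 3 (all prices).* Given an interior price, round each $x_i$ down to a multiple $\hat x_i$ of $n^{-3}$. Then $\hat x\in\mathcal X$, and $\hat x_i<0$ exactly when $x_i<0$. Moreover,
$$
0\le x(S_l)-\hat x(S_l)\le n^{-2}\le\tau_l .
$$
So $\hat x(S_l)\in I_{\tau_l}$ implies $x(S_l)\in I_{\tau_l}+[0,\tau_l]$. Applying (14) at $\hat x$ gives, for $v([n])=0$,
$$
\frac1nH_{\mu_1}(p;v)+4\log n\sum_{j:\,x_j<0}v_j^2\ge\frac1{256}\sum_{i:\,x_i\ge0}\frac{v_i^2}{1+x_i}.
$$
By (4) and Lemma 1, the network $256\,\mu_1+\mathcal B_{1024}$ is deep. It has collateral $O(\log n)$ and uses at most $m+n$ books. ∎
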